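\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\qab}{\mathsf{ab|cd}}
\newcommand{\qac}{\mathsf{ac|bd}}
\newcommand{\qad}{\mathsf{ad|bc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nul}{\varnothing}
\newcommand{\Aplus}{ASTRAL-one$^{+}$}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Absence-Aware Quartet Inference is Statistically Consistent Under Every Clock-Like Markov Model on a Species Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quartet-based species tree methods such as ASTRAL rest on one property of gene trees: on any four species the quartet of the species tree is the most probable one, and the other two are equally probable. This property has been studied one neutral model at a time. We show that it requires neither neutrality nor a coalescent. Let a gene family evolve in finite populations along an ultrametric species tree, without gene flow, by an arbitrary Markov process that is the same in all contemporaneous lineages. The process may involve selection, linkage, gene conversion, duplication, loss, and copy number polymorphism. We prove that ASTRAL-one is statistically consistent on true gene trees of independent families, provided that each family also contributes the split between the species that have it and those that lack it. This proviso is void when no species lacks the family, and it cannot be dropped in general. The true quartet leads by at least the square of a coalescence probability, and this bound is sharp. For continuous-time models in which lineages may follow different processes, we prove that the quartet property, with these splits counted, holds on all species trees if and only if the law of the ancestor of a single sampled gene does not depend on the process. We also construct Moran populations in which lineage-specific selection, or lineage-specific loss of neutral gene copies, makes ASTRAL-one converge to a wrong tree.
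\end{abstract}

\section{Introduction}
A species tree method can seldom be tested against a known history, so confidence in it comes largely from theorems about models of evolution. Such a theorem is more useful the less it assumes about mechanisms, since the mechanisms acting on a given gene family are usually unknown.

For ASTRAL~\cite{astral3} and related methods, the relevant theorem concerns quartets. If the species tree displays $AB|CD$ and one gene is sampled from each species, one wants
\begin{equation}\label{eq:goal}
P[\qab]>P[\qac]=P[\qad].
\end{equation}
The inequality gives statistical consistency, and the equality is the null hypothesis of common tests for introgression. Allman, Degnan, and Rhodes~\cite{adr} established \eqref{eq:goal} under the multispecies coalescent (MSC). Legried et al.~\cite{legried} established it under the birth--death model of gene duplication and loss (GDL) for \emph{ASTRAL-one}, which keeps one random copy per species. Markin and Eulenstein~\cite{me} took the question to the duplication-loss-coalescence (DLCoal) model~\cite{rk}, and Hill, Legried, and Roch~\cite{hlr} studied the number of gene trees needed there.

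All of these arguments permute ancestral lineages, and therefore need the lineages to be interchangeable. Real gene copies are not. Alleles differ in fitness, paralogs differ in their chance of retention, and a young duplicate is carried by only part of a population, which leads to copy number hemiplasy~\cite{mlmsc}. The effect of selection on species tree inference has been examined in particular models~\cite{adams,he,wk}. In particular, He, Liang, and Zhang~\cite{he} argued that selection combined with unequal population sizes can break the equality in \eqref{eq:goal}. We know of no general theorem that says which evolutionary processes satisfy \eqref{eq:goal}.

We give such a theorem. We consider Markov processes of finite populations in which the two daughters of a speciation start from the same ancestral population and then evolve independently. We call the process \emph{fair} if the chance that a given ancestral gene is the ancestor of the sampled gene is the same for all descendant species. Fairness does not ask different genes to have equal chances. It holds automatically when the process is \emph{clock-like}, that is, when contemporaneous lineages obey the same rules with the same parameters, including population size. The rules themselves are arbitrary.

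Our results concern a small extension of ASTRAL-one, denoted \Aplus, whose input also contains the split between the species that have a family and those that lack it. If no species ever lacks the family, the two methods coincide.
\begin{itemize}
\item Under every fair process \Aplus\ is statistically consistent (Theorem~\ref{thm:cons}). The true quartet leads by at least $\kappa^2$, where $\kappa$ is the probability that the four genes are present and two sister genes coalesce before they meet a third species. The bound is sharp, and it degrades at most linearly when fairness is only approximate (Theorem~\ref{thm:main}).
\item In a continuous-time model whose processes can be assigned freely to the branches, \eqref{eq:goal}, with the absence splits counted, holds on all species trees \emph{if and only if} the model is fair (Theorem~\ref{thm:iff}). A question about four lineages is thus decided by following one.
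\item Unfairness can cause inconsistency. In large Moran populations, any two distinct selection intensities mislead ASTRAL-one on a suitable tree. So do any two distinct loss rates, under complete neutrality, when a duplicate can segregate in the ancestor (Theorem~\ref{thm:moran}).
\end{itemize}
We assume error-free gene trees and no gene flow throughout. DLCoal itself is specified by conditioning a coalescent on a completed locus tree, rather than by a forward process, and we make no claim about it. Our results do cover clock-like individual-based processes of duplication, loss, and drift. They also contain GDL with arbitrary branch-specific rates (Corollary~\ref{cor:sym}).

From~\cite{legried,me} we take the idea of conditioning on the genes present at a speciation and using the positive correlation between the ancestors of sister genes. The new step is an inequality that holds on every \emph{fixed} ancestral genealogy and for every sampling law, so that no averaging over relabelings is needed. Closest in spirit is the work of Allman, Long, and Rhodes~\cite{alr}. They derive equalities between site pattern probabilities, and generic identifiability, from the symmetries of an ultrametric tree alone. Such symmetries explain the equality in \eqref{eq:goal} but not the inequality.

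\section{Preliminaries}
Rooted trees are binary. A \emph{clade} is the set of leaves below a node, and a \emph{cherry} is a clade of size two. A rooted tree on four leaves is either \emph{balanced}, as in $((A,B),(C,D))$, or a \emph{caterpillar}, as in $(((A,B),C),D)$.

\paragraph{Quartets.} The three unrooted binary trees on $a,b,c,d$ are written $\qab$, $\qac$, and $\qad$. We write $\qab\in G$ if the tree $G$ contains these four leaves and has an edge separating $a,b$ from $c,d$.

\paragraph{Laws.} A \emph{law on a finite set $L$} is a nonnegative vector $p$ with total mass $|p|\le1$. A draw from $p$ equals $i\in L$ with probability $p_i$, and equals the symbol $\nul$ (``absent'') with probability $1-|p|$. We put $p(U)=\sum_{i\in U}p_i$. Total variation distances $d_{TV}$ are taken on $L\cup\{\nul\}$.

\subsection{Markov scenarios}
Let $\mathcal X$ be a countable set of population \emph{states}. Each state $x$ has a finite set $\Gamma(x)$ of \emph{genes}, representing all copies of the family in all individuals. The state may record anything else, such as sequences, fitnesses, linked sites, genomic positions, or the locations of individuals.

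A \emph{descent} from $x$ to $y$ is a forest of rooted trees whose leaf sets partition $\Gamma(y)$. Each tree is assigned to a different gene of $\Gamma(x)$, called the \emph{ancestor} of its leaves. Descents are composed by grafting and pruning extinct lines. A \emph{kernel} assigns to each state $x$ a joint distribution of a state $y$ and a descent from $x$ to $y$.

\paragraph{Species tree.} A \emph{scenario} consists of a rooted species tree $S$ with $n\ge4$ leaves and the following data:
\begin{itemize}
\item at the root, a joint distribution of a state and a rooted tree on its genes;
\item on each edge, a kernel;
\item at each leaf, a \emph{sampling rule}, which assigns to each state $x$ a law on $\Gamma(x)$.
\end{itemize}
At an internal node every gene splits in two, one for each child edge. Both edges start from the state at the node and evolve independently given that state. The usual sampling rule picks a uniform individual and then a uniform copy in its genome, and returns $\nul$ if there is none. We assume that every species yields a gene with positive probability.

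\paragraph{Gene tree.} The gene tree $G$ is the genealogy of the sampled genes. We denote the genes sampled from $A,B,C,D$ by $a,b,c,d$. Restricting a scenario to a subset of the species gives a scenario again, by composing kernels.

\subsection{Ancestral laws and fairness}
Let $\Gamma_v$ be the set of genes at a node $v$, and let $A$ be a species at or below $v$. The \emph{ancestral law} $\pi_{v,A}$ is the law on $\Gamma_v$ given by
\[
\pi_{v,A}(i)=P[\,a\text{ is present and descends from }i\mid\text{the state at }v\,].
\]
The \emph{bias} of a scenario is
\[
\varepsilon=\max_{v}\ \max_{A,B\text{ below }v}E\,d_{TV}(\pi_{v,A},\pi_{v,B}).
\]
The scenario is \emph{fair} if $\varepsilon=0$, and we then write $\pi_v$ for the common law.

A scenario is \emph{clock-like} if all leaves use the same sampling rule and, for each node $v$, all paths from $v$ to a leaf compose to the same kernel. This is the case when $S$ is ultrametric and all lineages alive at the same time follow the same Markov process, which may change over time. Every clock-like scenario is fair.

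Suppose that $A,B$ form a cherry in the restriction of $S$ to $\{A,B,C,D\}$, and let $u$ be the parent of that cherry in the restricted tree. Define
\[
\kappa_{AB|CD}=P[\,a,b,c,d\text{ are present, and }a,b\text{ have the same ancestor in }\Gamma_u\,].
\]
Let $\kappa$ be the minimum of these numbers over all such choices of four species.

\subsection{ASTRAL-one and absence splits}
Exact ASTRAL returns an unrooted binary tree that shares the largest total number of quartets with its input trees, which may be incomplete or unresolved. Its polynomial-time \emph{constrained} mode maximizes over the trees whose splits lie in a set that includes all splits of the complete input trees~\cite{astral3}. ASTRAL-one runs ASTRAL on the trees $G$ of $m$ independent families. ASTRAL-multi keeps all copies in the sampled genomes and counts every quadruple of copies from four distinct species.

The \emph{absence split} of a family is the tree with a single internal edge that separates the species that yield a gene from those that do not. It is omitted if either side has fewer than two species. \Aplus\ runs ASTRAL on the trees $G$ together with their absence splits. In particular, it makes use of families found in only two or three species.

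We write $q\in G^+$ if the quartet $q$ is displayed by $G$ or by the absence split. On any four species at most one quartet belongs to $G^+$. Let $I_a,\dots,I_d$ indicate the presence of the four genes and let $J=\one[\qab\in G]$. The \emph{margin}
\[
\Phi=\one[\qab\in G^+]-\tfrac12\one[\qac\in G^+]-\tfrac12\one[\qad\in G^+]
\]
satisfies
\begin{equation}\label{eq:phi}
\Phi=\tfrac32J-\tfrac12I_aI_bI_cI_d+\Big(I_aI_b+I_cI_d-\tfrac12(I_a+I_b)(I_c+I_d)\Big).
\end{equation}
The first two terms are the contribution of $G$. The bracket vanishes unless exactly two genes are present, and then it is the contribution of the split.

\section{Quartet probabilities on a fixed genealogy}
In this section $T$ is an arbitrary rooted tree with leaf set $L$. Later it will be the genealogy of an ancestral population.

\subsection{Two genes share a random law}\label{sec:shared}
Let $M$ be a random law on $L$ with mean $\pi=E M$. Given $M$, draw $i$ and $j$ independently from $M$. Draw $k$ from $\pi$, independently of $(M,i,j)$. We say that $ij|k$ holds if $i,j,k\ne\nul$, and either $i=j$ or $k$ lies outside the smallest clade containing $i$ and $j$. Put
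\[
s=|\pi|,\qquad V=\Var|M|,\qquad r=P[i=j\ne\nul].
\]

\begin{lemma}\label{lem:key}
$P[ij|k]-\frac13s^3+\frac13V\ \ge\ \frac23r^2$.
\end{lemma}
\begin{proof}
For a clade $U$ put $x_U=\pi(U)$, $V_U=\Var M(U)$, $r_U=P[i=j\in U]$, and
\[
F(U)=P[\,i,j,k\in U\text{ and }ij|k\,]-\tfrac13x_U^3 .
\]
We must show that $F(L)+\frac13V\ge\frac23r^2$. Note that $P[i,j\in U]=x_U^2+V_U$.

Let $U$ have child clades $Y$ and $Z$. If $i,j,k\in U$ are not all in one child, then $ij|k$ holds exactly when $i,j$ are in one child and $k$ is in the other. Expanding $(x_Y+x_Z)^3$ therefore gives
\begin{equation}\label{eq:rec}
F(U)=F(Y)+F(Z)+x_ZV_Y+x_YV_Z .
\end{equation}

Set $\tau=\frac43r$. Call a clade \emph{small} if it is a single leaf or has $x_U\le\tau$, and call the maximal small clades \emph{blocks}. The blocks partition $L$. We claim that
\begin{equation}\label{eq:blocks}
F(L)+\tfrac13V\ \ge\ \sum_{\text{blocks }U}\big(F(U)+(\tau-x_U)_+V_U\big).
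\end{equation}
If $L$ is a block, this holds because $r\le s$ gives $\tau-s\le\frac13$. Otherwise the parent of each block $U$ is not small, so the sibling of $U$ has mass at least $(\tau-x_U)_+$. We then obtain \eqref{eq:blocks} by applying \eqref{eq:rec} from the root down to the blocks and discarding nonnegative terms.

Fix a block $U$ and write $x=x_U$. The event $\{i=j\in U,\ k\in U\}$ implies $ij|k$, so
\[
F(U)\ge r_Ux-\tfrac13x^3 .
\]
We also have
\[
(\tau-x)_+V_U\ge(\tau-x)(r_U-x^2).
\]
For $x\le\tau$ this follows from $V_U\ge r_U-x^2$. For $x>\tau$ the block is a leaf, so $r_U-x^2=V_U\ge0$ and the right side is nonpositive. Adding the two bounds,
\[
F(U)+(\tau-x)_+V_U\ \ge\ \tau r_U-\tau x^2+\tfrac23x^3
\ =\ \tfrac43r\,r_U-\tfrac23r^2x+\tfrac23x(x-r)^2 .
\]
Over the blocks, $\sum r_U=r$ and $\sum x_U=s\le1$. The right side of \eqref{eq:blocks} is thus at least $\frac43r^2-\frac23r^2$.
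\end{proof}

\begin{corollary}\label{cor:key}
In the right side of \eqref{eq:phi}, let $I_a,I_b,I_c$ indicate that $i,j,k$ are present, let $I_d=e\in\{0,1\}$ be constant, and let $J\ge e\,\one[ij|k]$. Then $E\Phi\ge e\,r^2$.
\end{corollary}
\begin{proof}
The bracket in \eqref{eq:phi} has mean $(s^2+V)+se-s(s+e)=V\ge0$. This settles the case $e=0$. For $e=1$, Lemma~\ref{lem:key} gives
\[
E\Phi\ge\tfrac32P[ij|k]-\tfrac12s(s^2+V)+V\ge\tfrac32\big(P[ij|k]-\tfrac13s^3+\tfrac13V\big)\ge r^2.\qedhere
\]
\end{proof}

\subsection{Two different laws}
For leaves $i,j,k,l$, not necessarily distinct, let $R(i,j;k,l)$ indicate that the path from $i$ to $j$ and the path from $k$ to $l$ have no vertex in common. Let $\chi(i,j,k,l)$ indicate that at least three of the four leaves coincide. Extend both functions multilinearly to vectors indexed by $L$, and define for two laws $p,q$
\[
\Delta(p,q)=R(p,p;q,q)-R(p,q;p,q).
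\]
Part (i) of the next lemma is a tree version of Lehmann's two-sample inequality~\cite{lehmann}. Related positivity results for quartets appear in recent work on the maximum quartet distance~\cite{pachter,gh}. We give a direct proof.

\begin{lemma}\label{lem:delta}
\textup{(i)} $\Delta(p,q)\ge0$, with equality only if $p$ and $q$ are linearly dependent.

\textup{(ii)} If $U$ is a clade and each of $p,q$ is constant on $U$ and constant on $U^c=L\setminus U$, then
\[
\Delta(p,q)=\big(p(U)q(U^c)-p(U^c)q(U)\big)^2 .
\]
\end{lemma}
\begin{proof}
By homogeneity we may assume $|p|=|q|=1$. Put $Q=R+\frac13\chi$. Since $\chi$ is symmetric, $R$ can be replaced by $Q$ in the definition of $\Delta$. Since $T$ is binary,
\[
Q(i,j;k,l)+Q(i,k;j,l)+Q(i,l;j,k)=1 .
\]
Hence $Q$ equals $\frac13$ on four probability vectors of which three are equal, and $Q(p,p;q,q)+2Q(p,q;p,q)=1$. With $f=q-p$ we get
\[
\Delta(p,q)=\tfrac32\big(Q(p,p;q,q)-\tfrac13\big)=\tfrac32\,Q(p,p;f,f).
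\]
For $i\ne j$, let $W$ range over the leaf sets of the components left after deleting the path from $i$ to $j$. Then
\[
Q(i,j;f,f)=\sum_Wf(W)^2+\tfrac13(f_i^2+f_j^2).
\]
Further, $Q(i,i;k,l)=\frac13+\frac23\one[k\ne i]\one[l\ne i]$ and $f(L)=0$, so $Q(i,i;f,f)=\frac23f_i^2$. It follows that $\Delta(p,q)\ge\sum_ip_if_i^2$. If this sum is zero, then $q=p$ on the support of $p$, and hence everywhere. This proves (i).

For (ii) we may assume $U\ne L$. Expand $p$ and $q$ in the uniform distributions $\xi$ on $U$ and $\zeta$ on $U^c$. The terms with at least three equal arguments contribute the same amount to $Q(p,p;q,q)$ and to $Q(p,q;p,q)$. For the other terms, $Q(\xi,\xi;\zeta,\zeta)=1$ and $Q(\xi,\zeta;\xi,\zeta)=0$, which gives the stated square.
\end{proof}

\section{Consistency of \texorpdfstring{\Aplus}{ASTRAL-one+}}
\begin{theorem}\label{thm:cons}
Let $m$ gene families evolve independently in a scenario with species tree $S$.
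\begin{enumerate}
\item[(i)] If the scenario is fair, and in particular if it is clock-like, then $\kappa>0$. Almost surely \Aplus, exact or constrained, returns the unrooted topology of $S$ for all large $m$.
\item[(ii)] Whenever $g=\kappa^2-11\varepsilon>0$, exact \Aplus\ returns this topology with probability at least $1-\delta$ for $m\ge2g^{-2}\ln(n^4/\delta)$.
\end{enumerate}
\end{theorem}

We derive this from the following statement about four species.

\begin{theorem}\label{thm:main}
In any scenario on four species in which $A,B$ form a cherry,
\[
P[\qab\in G^+]-\max\big\{P[\qac\in G^+],\,P[\qad\in G^+]\big\}\ \ge\ \kappa_{AB|CD}^2-11\varepsilon .
\]
If the scenario is fair, then $P[\qac\in G^+]=P[\qad\in G^+]$.
\end{theorem}

For a fair scenario without absences this reads $P[\qab\in G]\ge\frac13+\frac23\kappa_{AB|CD}^2$. For comparison, the MSC on a caterpillar gives exactly $\frac13+\frac23\kappa_{AB|CD}$~\cite{adr}.

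\begin{lemma}\label{lem:pos}
In a fair scenario, $\kappa>0$, and $G$ has the topology of $S$ with positive probability.
\end{lemma}
\begin{proof}
For $i\in\Gamma_v$, let $C(v,i)$ be the following event: all species below $v$ yield descendants of $i$, and for each node $w$ below $v$ the genes sampled below $w$ have a single ancestor in $\Gamma_w$. We show by induction that $C(v,i)$ has positive probability given any possible state at $v$ with $\pi_v(i)>0$.

This is clear at a leaf. For each child $w$ of an internal node $v$, fairness shows that $\pi_v(i)$ is the conditional mean of the $\pi_w$-mass of the descendants of $i$. So with positive probability $i$ has a descendant $j\in\Gamma_w$ with $\pi_w(j)>0$, and then $C(w,j)$ has positive probability. The two children are independent given the state at $v$, which completes the induction.

At the root, $\pi_v\ne0$ with positive probability, and the event $C(v,i)$ gives both claims.
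\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons} from Theorem~\ref{thm:main}]
We follow the usual argument~\cite{srm}. Restriction to four species does not increase the bias. For four species and a wrong quartet on them, each family contributes $1$, $0$, or $-1$ to the lead of the true quartet, with mean at least $g$. By Hoeffding's inequality the total lead is nonpositive with probability at most $e^{-mg^2/2}$. There are fewer than $n^4$ such comparisons. If all leads are positive, then $S$ is the unique optimum. This proves (ii).

For (i), use Lemma~\ref{lem:pos} and the Borel--Cantelli lemma. Lemma~\ref{lem:pos} also shows that $S$ eventually occurs among the input trees, so it lies in the constrained search space.
\end{proof}

We now prove Theorem~\ref{thm:main}, first for fair scenarios. Let $v$ be the parent of $A$ and $B$, and let $u$ be the parent of $v$. In the caterpillar case we name the species so that $C$ is a child of $u$. Let $i,j,k$ be the ancestors of $a,b,c$ in $\Gamma_u$, with value $\nul$ for an absent gene.

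Let $H$ be the whole history outside the subtree below $u$, including the state at $u$ and the genealogy of $\Gamma_u$. Given $H$ and the history on the edge from $u$ to $v$, the ancestors $i$ and $j$ are independent. Their laws $M_A$ and $M_B$ are the images of $\pi_{v,A}$ and $\pi_{v,B}$ under the ancestor map. By fairness,
\begin{equation}\label{eq:M}
M_A=M_B=:M,\qquad E[M\mid H]=\pi_u .
\end{equation}
Put $r_H=P[i=j\ne\nul\mid H]$. If $\Gamma_u$ is empty then $\Phi=r_H=0$, so we may disregard that case.

In both cases below, $G^+$ is determined by $H$ and the ancestors at $u$, and exchanging $i$ with $j$ exchanges $\qac$ with $\qad$. By \eqref{eq:M} these two quartets are equally probable. It remains to prove $E\Phi\ge\kappa_{AB|CD}^2$.

\subsection{\texorpdfstring{$S$}{S} is balanced}\label{sec:bal}
Condition on $H$, and let $T_u$ be the genealogy of $\Gamma_u$. Let $l$ be the ancestor of $d$. As above, $k$ and $l$ are independent draws from a random law $M'=M_C=M_D$ with mean $\pi_u$, and $(M',k,l)$ is independent of $(M,i,j)$. We have $J=1$ exactly when all four ancestors are present and one of the following holds: $i=j$, or $k=l$, or the paths from $i$ to $j$ and from $k$ to $l$ in $T_u$ are disjoint.

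\paragraph{Removing the correlation of $k$ and $l$.}
Fix $i$ and $j$. Then $J=\sum_W\one[k\in W]\one[l\in W]$ for a family of disjoint sets $W$:
\begin{itemize}
\item if $i$ or $j$ is absent, the family is empty;
\item if $i=j\ne\nul$, it consists of $\Gamma_u$ alone;
\item otherwise it consists of $\{i\}$, $\{j\}$, and the leaf sets of the components left after deleting the path from $i$ to $j$.
\end{itemize}
By \eqref{eq:phi},
\[
E[\Phi\mid H,i,j,M']=\tfrac32\sum_WM'(W)^2+\big(1-\tfrac12I_aI_b\big)|M'|^2-(I_a+I_b)|M'|+I_aI_b .
\]
This is a convex function of $M'$. By Jensen's inequality, $E\Phi$ does not increase if $k$ and $l$ are instead drawn independently from $\pi_u$. We make this change, which preserves the joint distribution of $(H,i,j,l)$.

\paragraph{Rooting at $l$.}
Now condition on $l$ as well. If $l\ne\nul$, let $T$ be $T_u$ rerooted on the pendant edge of $l$. If $l=\nul$ or $|\Gamma_u|=1$, let $T=T_u$.

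Suppose that $l\ne\nul$ and that $ij|k$ holds in $T$. Either $i=j$, or the smallest clade containing $i$ and $j$ omits $k$. In the second case it is a proper clade with at least two leaves, so it omits $l$ too, and the two paths are disjoint. In both cases $J=1$.

Corollary~\ref{cor:key} therefore gives $E[\Phi\mid H,l]\ge\one[l\ne\nul]\,r_H^2$. Averaging,
\begin{equation}\label{eq:final}
E\Phi\ \ge\ \big(E[\one[l\ne\nul]\,r_H]\big)^2=P[i=j\ne\nul,\ l\ne\nul]^2\ \ge\ \kappa_{AB|CD}^2 .
\end{equation}

\subsection{\texorpdfstring{$S$}{S} is a caterpillar}\label{sec:cat}
Here $H$ includes the gene $d$ and its position in the genealogy. Given $H$, the ancestor $k$ has law $\pi_u$ and is independent of $(M,i,j)$.

If $d$ is present, take the unrooted genealogy of $\Gamma_u\cup\{d\}$, root it at the neighbor of $d$, and delete $d$. In the resulting tree $T$ we have $J=\one[ij|k]$. If $d$ is absent, then $J=0$. Corollary~\ref{cor:key} gives $E[\Phi\mid H]\ge I_d\,r_H^2$, and hence
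\[
E\Phi\ \ge\ P[i=j\ne\nul,\ d\text{ present}]^2\ \ge\ \kappa_{AB|CD}^2 .
\]

\subsection{Positive bias}
Fairness was used only to equate ancestral laws. In general we equate them by hand. Drawing one ancestor from the law that belongs to another species below the same node changes the joint distribution of $H$ and the ancestors by at most $\varepsilon$ in total variation. We call this a \emph{substitution}.

In the balanced case, first draw $j$ from $M_A$ and $l$ from $M_C$. These two substitutions change the lead of $\qab$ over either other quartet by at most $4\varepsilon$. Afterwards both leads equal $E\Phi$. The Jensen step of Section~\ref{sec:bal} replaces $M_C$ by $\pi_{u,C}$. Next draw $k$ and $l$ from $\pi_{u,A}=E[M_A\mid H]$. Since $-\frac12\le\Phi\le1$, this changes $E\Phi$ by at most $3\varepsilon$.

The first inequality of \eqref{eq:final} now applies. The final distribution of $(H,i,j,l)$ differs from the original one by two substitutions, namely $M_A$ for $M_B$ and $\pi_{u,A}$ for $\pi_{u,D}$. So the probability in \eqref{eq:final} is at least $\kappa_{AB|CD}-2\varepsilon$, and its square is at least $\kappa_{AB|CD}^2-4\varepsilon$. The total loss is at most $11\varepsilon$.

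In the caterpillar case, draw $j$ from $M_A$ and $k$ from $\pi_{u,A}$. The leads change by at most $4\varepsilon$, and the squared probability in Section~\ref{sec:cat} changes by at most $2\varepsilon$. This completes the proof of Theorem~\ref{thm:main}.\qed

\paragraph{Remark.} The bound does not involve the population size, so it passes to any large-population limit in which the quantities in Theorem~\ref{thm:main} converge.

\paragraph{Remark.} Suppose that no species is ever absent, and that all lineages follow a common process until some time $t$ after the last speciation, and arbitrary processes afterwards. Two paths below a node $v$ can be coupled to agree until $t$. If the population at $t$ descends from a single gene of $\Gamma_v$, both paths give the same ancestor. So $\varepsilon$ is at most the largest, over $v$, of the probabilities that this fails. For an ancient radiation without absences, it thus suffices that the lineages be alike while ancestral polymorphism is being sorted.

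\subsection{Symmetric scenarios}
Call a scenario \emph{symmetric} if it has the following two properties. Each leaf samples uniformly from its genes, and returns $\nul$ only if it has none. On each edge, given the states at both ends, the ancestor of a uniform gene at the lower end is uniform among the genes at the upper end. No clock is assumed.

\begin{corollary}\label{cor:sym}
In a symmetric scenario in which any four species are simultaneously present with positive probability, exact ASTRAL-one is statistically consistent. So is exact ASTRAL-multi, applied to one uniform individual per species, if all individuals of a population have the same copy number and the product of the copy numbers of any four species has finite mean.
\end{corollary}
\begin{proof}
Restrict to four species and condition on the states at all nodes, with the four leaf states nonempty. The root tree and the descents remain independent, so we obtain a scenario without absences. All of its ancestral laws are uniform, so it is fair. By Theorem~\ref{thm:main} and Lemma~\ref{lem:pos} it satisfies \eqref{eq:goal}. Average over the states, with weight $1$ for ASTRAL-one and with the product of the copy numbers for ASTRAL-multi. The law of large numbers finishes the proof.
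\end{proof}

The condition on edges is preserved by composition. For example, let the state be the number of loci, each carried by all of $N$ individuals. Allow neutral reproduction, loss of a uniform locus, founding of a new locus by a uniform gene, conversion between a uniform pair of genes, and whole-genome duplication. The scenario is symmetric for any non-explosive rates that depend on the branch and on the number of loci. The case $N=1$ with linear duplication and loss is GDL, so this recovers the consistency of the exact methods proved in~\cite{legried}.

\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
Let $K\ge2$ be an integer and let $n\ge6$ be a multiple of $3$. There is a set of clock-like scenarios on $n$ species, without absences and with $\kappa=1/K$, in each of which Theorem~\ref{thm:main} holds with equality for some four species with $\kappa_{AB|CD}=1/K$. If $m\le\frac14\kappa^{-4}\ln(n/12)$, then every method that sees only the topologies of the $m$ trees $G$ errs with probability above $\frac12$ in one of these scenarios.
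\end{proposition}
\begin{proof}
Attach $n/3$ clades of three species to a fixed backbone. The family has one gene until a time at which the stems of these clades are the only lineages. At that time each gene is replaced by $K$ descendants, which are all retained. Sampling is uniform. Then $\kappa_{AB|CD}=1/K$ if $A,B,C$ form one of the clades, and $\kappa_{AB|CD}=1$ if the four species do not include a whole clade.

Within a clade the three ancestors are independent and uniform. They all coincide with probability $g=K^{-2}$, and then the rooted triple is correct. Otherwise the three triples are equally likely. The triple probabilities are therefore $\frac13(1+2g,\,1-g,\,1-g)$, which gives equality in Theorem~\ref{thm:main}.

Now choose one of two topologies for each clade, uniformly and independently. The Kullback--Leibler divergence between the two triple distributions is $g\ln\frac{1+2g}{1-g}\le4g^2$. By the Bretagnolle--Huber inequality~\cite[Chapter~2]{tsybakov}, a test between two distributions at divergence $D$ has average error at least $\frac14e^{-D}$. The clades are independent, so any method succeeds with probability at most $(1-\frac14e^{-4mg^2})^{n/3}\le e^{-1}$.
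\end{proof}

Thus the order $\kappa^{-4}\log n$ in Theorem~\ref{thm:cons} is optimal over clock-like scenarios for methods that use the sampled topologies. The absence splits are also needed.

\begin{proposition}\label{prop:split}
There is a clock-like scenario on four species in which ASTRAL-one and ASTRAL-multi are both statistically inconsistent.
\end{proposition}
\begin{proof}
Let $S=(((A,B),C),D)$ be ultrametric, with one gene at the root and one genome per population. The speciations divide time into three epochs. In the first, the gene of each lineage is replaced by eleven copies related by the caterpillar $((\cdots((g_0,g_1),g_2)\cdots),g_{10})$. In the second, each lineage keeps either $g_0$ alone or $g_1,\dots,g_{10}$, with equal probability. In the third, each copy survives independently with probability $\frac1{10}$. A uniform survivor is sampled.

The genes of $D$ form an independent outgroup. For each of $A,B,C$, the ten-copy outcome has $\rho$ times the weight of the one-copy outcome in the expected score. Here $\rho=10(1-0.9^{10})\approx6.51$ for ASTRAL-one and $\rho=10$ for ASTRAL-multi. Within an outcome the ancestors are uniform.

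If the ancestor of $A,B$ keeps $g_0$, the margin $\frac32J-\frac12$ equals $1$. If this ancestor and $C$ both keep ten copies, the mean margin is $\frac1{100}$, as in Proposition~\ref{prop:sharp}. If this ancestor keeps ten copies and $C$ keeps $g_0$, then $J=1$ only when $a,b$ come from the same copy, so the mean margin is $\frac3{20}-\frac12=-\frac7{20}$. The expected lead of the true quartet is thus a positive multiple of
\[
\tfrac1{100}\rho^3-\tfrac7{20}\rho^2+\rho+1,
\]
which is negative for both values of $\rho$.
\end{proof}

\section{Necessity of fairness}
We now let lineages follow different processes. A \emph{model} consists of a state space, a sampling rule, an initial state with a rooted tree on its genes, and a set of \emph{regimes}. A regime is a non-explosive continuous-time Markov chain with finite jump rates, whose jumps carry descents. We assume that the sampling rule can return a gene in the initial state.

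A \emph{scenario of the model} is given by an ultrametric species tree with a root edge and positive edge lengths. Each edge is cut into finitely many intervals, and each interval is assigned a regime. The root edge starts from the initial state. A state is \emph{attainable} if it has positive probability at the end of some root edge.

Let $\pi^\theta_t(x)$ be the ancestral law on $\Gamma(x)$ of a gene sampled after running regime $\theta$ from $x$ for time $t$. The model is \emph{fair} if $\pi_t^\theta(x)$ does not depend on $\theta$, for every attainable $x$ and every $t>0$.

\begin{theorem}\label{thm:iff}
For any model the following are equivalent.
\begin{enumerate}
\item[(a)] The model is fair.
\item[(b)] In every scenario of the model, $P[\qab\in G^+]>P[\qac\in G^+]=P[\qad\in G^+]$ whenever $S$ displays $AB|CD$.
\item[(c)] In every scenario of the model, $P[\qac\in G^+]=P[\qad\in G^+]$ whenever $S$ displays $AB|CD$.
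\end{enumerate}
\end{theorem}

Every unfair model therefore produces, on some tree, the asymmetry that is usually read as introgression. Theorem~\ref{thm:iff} does not assert that every unfair model leads to inconsistency. We prove inconsistency for two standard ones.

Both are Moran models with $N$ haploid individuals, each of which initially carries one gene. For each ordered pair of distinct individuals, an offspring of the first replaces the second at rate $\frac12$. We sample a uniform individual and then a uniform copy.
\begin{itemize}
\item In the \emph{selection model}, genes are initially of wild type. In regime $(\gamma,\nu)$ a wild-type gene mutates at rate $\nu$, and mutants reproduce $e^{\gamma/N}$ times as fast as the wild type.
\item In the \emph{duplication model}, an offspring inherits all copies of its parent and there is no selection. In regime $(\lambda,\mu)$ each copy is duplicated within its individual at rate $\lambda$ and is lost at rate $\mu$.
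\end{itemize}

\begin{theorem}\label{thm:moran}
Fix real numbers $\gamma_1\ne\gamma_2$ in the selection model, or nonnegative numbers $\mu_1\ne\mu_2$ in the duplication model. For all large $N$ there is a scenario on $((A,B),(C,D))$, with the first value on the pendant edges of $A,C$ and the second on those of $B,D$, in which exact ASTRAL-one and exact \Aplus\ converge almost surely to $AC|BD$.
\end{theorem}

\subsection{Attraction between equal regimes}
Both theorems use the same construction. Take $S=((A,B),(C,D))$ with any root edge, two internal edges of length $\eta$ in a fixed regime, and pendant edges of length $t$. Assign regime $\theta$ to the edges of $A,C$ and regime $\theta'$ to those of $B,D$. Let $X$ be the state at the root speciation, and put $p=\pi_t^\theta(X)$ and $q=\pi_t^{\theta'}(X)$. We evaluate $R$, $\chi$, and $\Delta$ on the genealogy of $\Gamma(X)$.

\begin{lemma}\label{lem:attr}
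As $\eta\to0$,
\begin{align*}
P[\qac\in G]-P[\qad\in G]&\to E\Delta(p,q),\\
P[\qac\in G]-P[\qab\in G]&\to E\Delta(p,q)-\beta,
\end{align*}
where $0\le\beta\le4E\max_i\max(p_i,q_i)^2$. With $G^+$ in place of $G$, both limits increase by $E(|p|-|q|)^2$.
\end{lemma}
\begin{proof}
The probability of a jump on an internal edge tends to zero. In the limit, given the root history, the ancestors $i,j,k,l$ of $a,b,c,d$ are independent with laws $p,q,p,q$. When all are present, the indicators of $\qac$, $\qad$, and $\qab$ are $R(i,k;j,l)$, $R(i,l;j,k)$, and $R(i,j;k,l)+\chi(i,j,k,l)$. This gives the limits with $\beta=E\chi(p,q,p,q)$. The bound on $\beta$ is a union bound over the four triples.

The absence split adds $(I_a-I_b)(I_c-I_d)$ to the first difference of indicators and $(I_a-I_d)(I_c-I_b)$ to the second. Each has conditional mean $(|p|-|q|)^2$.
\end{proof}

By Lemma~\ref{lem:delta}, $\Delta(p,q)\ge0$ for every root history. The attraction caused by one history can therefore never be cancelled by another.

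\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (a) and write $\pi_t$ for the common law. We claim that every sequence of regimes of total length $t$ has ancestral law $\pi_t$ at attainable states. Let $\theta$ be the regime of the first interval. By induction on the number of intervals, the remaining intervals have the same ancestral law as if they were all in regime $\theta$. The whole sequence thus has law $\pi_t^\theta=\pi_t$. So every scenario of the model is fair, and (b) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:pos}. Clearly (b) implies (c).

If (a) fails, choose $\theta,\theta',t$ and an attainable $x$ with $\pi_t^\theta(x)\ne\pi_t^{\theta'}(x)$, and a root edge with $P[X=x]>0$. By Lemma~\ref{lem:delta}(i), $\Delta(p,q)+(|p|-|q|)^2$ is nonnegative, and it is positive when $p\ne q$. By Lemma~\ref{lem:attr}, (c) fails for small $\eta$.
\end{proof}

\subsection{The two Moran models}
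\begin{proof}[Proof of Theorem~\ref{thm:moran}]
We arrange that $E\Delta(p,q)\ge c/N$ and $\beta\le C/N^2$, with positive constants $c,C$ independent of $N$. For large $N$ and then small $\eta$, Lemma~\ref{lem:attr} makes $\qac$ strictly the most probable quartet in both $G$ and $G^+$. The theorem then follows from the law of large numbers.

\paragraph{The root edge.}
Give the root edge length $1$ and regime $(\gamma,\nu)=(0,1/N)$ or $(\lambda,\mu)=(1/N,0)$. Call a mutation or a duplication an \emph{origination}. We claim that there are constants $\alpha,c_1>0$ such that, for $N\ge4$, the following event $\mathcal E$ has probability at least $c_1/N$: exactly one origination occurs, and the final fraction $z$ of its carriers lies in $[\alpha,1-\alpha]$.

The first origination occurs at rate $1$ in a uniform individual, independently of reproduction. It falls in the first half of the edge with probability $1-e^{-1/2}$. Condition on such a time, and let $z$ be the fraction of the final population that descends from this individual. Then $Ez=1/N$.

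Draw four individuals independently from the final population. With probability at least $3/32$ they are distinct, and each pair of their ancestral lines then merges at rate $1$. The available time lies in $[\frac12,1]$. So with probability at least some constant $c_0>0$, the lines form the partition $\{1,2\},\{3,4\}$ at the time of the origination. The ancestor of the first pair is the originating individual with probability $1/N$. Hence $E[z^2(1-z)^2]\ge c_0/N$.

Put $\alpha=c_0/2$. Outside $[\alpha,1-\alpha]$ we have $z^2(1-z)^2\le\alpha z$, so $P[\alpha\le z\le1-\alpha]\ge c_0/(2N)$. Given all reproduction events and the first origination, a second one arrives at rate at most $2$, and so fails to occur with probability at least $e^{-2}$. This proves the claim.

On $\mathcal E$, let $U$ be the set of all genes in the carriers. These are the descendants of one gene, so $U$ is a clade. Since $\Delta\ge0$ always, it suffices to bound $\Delta$ below by a constant on $\mathcal E$, and to bound all entries of $p$ and $q$ by $O(1/N)$ for every root state.

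\paragraph{Selection.}
Use the regimes $(\gamma_1,0)$ and $(\gamma_2,0)$ on the pendant edges. From frequency $z$, the mutant fixes with the gambler's ruin probability
\[
h_\gamma(z)=\frac{1-e^{-\gamma z}}{1-e^{-\gamma}},\qquad h_0(z)=z .
\]
As $t\to\infty$, the ancestral law converges to the law with mass $h_\gamma(z)/(Nz)$ on each mutant gene and $(1-h_\gamma(z))/(N(1-z))$ on each other gene. These masses are at most $\max_{[0,1]}h_\gamma'/N$.

On $\mathcal E$, Lemma~\ref{lem:delta}(ii) gives $\Delta=(h_{\gamma_1}(z)-h_{\gamma_2}(z))^2$ in the limit. The function $h_\gamma$ is the distribution function of the density proportional to $e^{-\gamma z}$ on $[0,1]$, so $h_\gamma(z)$ is strictly increasing in $\gamma$ for $0<z<1$. Thus $\Delta$ is bounded below on $[\alpha,1-\alpha]$. For fixed $N$ there are finitely many root states and genealogies, so the bounds hold, with other constants, for a large finite $t$.

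\paragraph{Duplication.}
Use the regimes $(0,\mu_1)$ and $(0,\mu_2)$ with $t=1$, and put $s_1=e^{-\mu_1}$ and $s_2=e^{-\mu_2}$. The ancestor of the sampled individual is uniform. In the first regime each of its copies survives along the ancestral line independently with probability $s_1$. A gene in an individual with $y$ copies therefore has $p$-mass
\[
\frac{1-(1-s_1)^y}{yN}\le\frac1N,
\]
and the same holds for $q$ with $s_2$.

On $\mathcal E$, carriers have two copies and all other individuals have one. So $p(U)=zs_1(2-s_1)$ and $p(U^c)=(1-z)s_1$, and similarly for $q$. Lemma~\ref{lem:delta}(ii) gives
\[
\Delta(p,q)=\big(z(1-z)\,s_1s_2(s_1-s_2)\big)^2,
\]
which is bounded below on $[\alpha,1-\alpha]$.
\end{proof}

By Corollary~\ref{cor:sym}, branch-specific loss rates do not mislead ASTRAL-one when neutral loci are gained and lost by whole populations at once. Theorem~\ref{thm:moran} shows that this guarantee does not survive once copy number can vary within a population.

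\end{document}
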